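# Learning Sharp Boundaries from Fewer Samples than Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a difference-of-squares factorization of local differences has been proposed as a substitute for total variation (TV) image regression. It has two ingredients that TV lacks: an initialization size $\alpha$ and a quadratic consistency term. We determine how they affect the number of Gaussian observations needed to recover sharp boundaries in dimension $d\ge3$. We first show that TV minimization recovers any image from $K$ observations, up to logarithmic factors, where $K$ counts the creases of the boundary and the thinness of the regions. For a three-dimensional cuboid, $K$ is of the order of its side length, whereas earlier guarantees require its surface area $s$. For binary images, we then bound the error of the gradient-flow limit from above and below. The resulting sample size is $K+s/\log^2(1/\alpha)$, which is sharp up to logarithmic factors for cuboids, checkerboards, and an oblique split. Without the consistency term, order $s$ observations are necessary for every binary image, initialization, and stopping time. Under noise, early stopping attains a $K/n$ rate once the initialization is small enough.

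## 1 Introduction

In image regression, the coefficient image is often constant on regions separated by sharp boundaries. Anonymous (2026) fits such images without a variation penalty. The local differences are treated as free coordinates, written as a difference of squares, and trained from a balanced initialization of size $\alpha$. A quadratic term with weight $\gamma$ keeps them close to the differences of an image. That paper proves an $n^{-1/2}$ prediction rate and shows that the gradient-flow limit approaches a minimum-variation interpolant as $\alpha\to0$.

Its experiments show effects that its bounds do not explain. Removing the consistency term multiplies the error by about 18 on a cuboid, but only by 2 to 4 on the other images. Shrinking $\alpha$ lowers the error, although the bound grows with $\log(1/\alpha)$.

Two lines of work bear on these observations. The first analyzes TV through the number $s$ of nonzero differences. In dimension at least two, $s$ measurements suffice up to logarithmic factors (Needell & Ward, 2013; Cai & Xu, 2015), and denoising bounds scale in the same way (Hütter & Rigollet, 2016). Sharper bounds are known for separated jumps in one dimension (Genzel et al., 2022) and for rectangular partitions in two (Chatterjee & Goswami, 2021; Zhang, 2026). We know of no guarantee below $s$ in three or more dimensions.

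The second line measures how well a factorization imitates the $\ell_1$ norm. The norm of the limit is optimal up to $O(1/\log(1/\alpha))$ (Woodworth et al., 2020; Chou et al., 2023). For a fixed design, the limit converges at a power of $\alpha$ (Wind et al., 2023), with an exponent set by a null-space constant (Matt & Stöger, 2025). For ordinary sparse vectors, polynomially small $\alpha$ therefore costs only a constant factor in sample size. This leads to our question: *how many observations does the implicit method need to recover a sharp boundary, and how does this number depend on $\alpha$ and $\gamma$?*

The answer involves the *creases* of the image, the places where its boundary bends or branches. We define a crease complexity $K$ and show that it can replace $s$ in the recovery guarantee for TV, for every image in dimension $d\ge3$. The factorized flow inherits this gain only in part. Its potential contains an entropy that spreads a flat boundary over many layers, and overcoming this takes about $s/\log^2(1/\alpha)$ observations. On a $q\times q\times q$ grid, recovering a cuboid therefore takes about $q$ observations when $\log(1/\alpha)\ge\sqrt q$. It takes about $q^2$ when $\alpha$ is polynomially small, and also when $\gamma=0$.

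Appendix A develops the geometric and probabilistic tools, and Appendix B proves the main results.

## 2 Problem Setup and Crease Structure

Fix $d\ge3$ and let $\Omega=\{1,\dots,q\}^d$, with $p=q^d$ voxels and $m\le dp$ grid edges. We observe
$$y=Xb^\star+\varepsilon\in\mathbb R^n$$
and measure error by $\mathcal R(b)=\|b-b^\star\|_2^2$. Let $D\in\mathbb R^{m\times p}$ be the first-difference operator and $L=D^\top D$. Put $w^\star=Db^\star$ and $V=\|w^\star\|_1$. A *binary* image is a nonconstant image with values in $\{0,1\}$. We use three features of $b^\star$.

- A *jump* is an edge $e$ with $w_e^\star\ne0$. The set of jumps is $S$, and $s=|S|$.
- A *run* is a maximal segment of an axis-parallel line of $\Omega$ on which $b^\star$ is constant. The *thinness* is $\kappa=\sum_{\text{runs }I}1/|I|$.
- Extend $b^\star$ to $\mathbb Z^d$ by a constant that it does not take on $\Omega$. A *crease* is an axis-parallel $2\times2$ square on which the extension is not a function of a single coordinate. Their number is $\chi$.

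The *crease complexity* is $K=\chi+\kappa$. Since there are at least $s$ runs, of total length $dp$, and all but $O(q^{d-2})$ creases contain a jump,
$$\max\{dq^{d-2},\,s^2/(dp)\}\le\kappa\le K\le C(s+q^{d-2}).$$
Here and below, $c$ and $C$ are positive constants depending only on $d$, and $q$ is sufficiently large.

## 3 Gradient Flow with Difference Reparameterization

We use the first-difference method of Anonymous (2026). For $w\in\mathbb R^m$, let $b(w)=a\mathbf 1+D^\dagger w$, with $a$ fitted by least squares. With $P=I-DD^\dagger$, the loss is
$$\mathcal L(w)=\frac1{2n}\|Xb(w)-y\|_2^2+\frac\gamma2\|Pw\|_2^2=\frac12\|\widetilde Xw-\widetilde y\|_2^2+\frac\gamma2\|Pw\|_2^2.$$
Here $\Pi$ projects orthogonally to $X\mathbf 1$, $\widetilde X=\Pi XD^\dagger/\sqrt n$, and $\widetilde y=\Pi y/\sqrt n$. Note that $\widetilde XD=\Pi X/\sqrt n$ and $Lb(w)=D^\top w$.

**The flow.** Write $w=u^{\odot2}-v^{\odot2}$ and run gradient flow from $u=v=\alpha\mathbf 1$. After rescaling time by a factor of four,
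$$w_t=2\alpha^2\sinh\theta_t,\qquad \theta_t=-\int_0^t\nabla\mathcal L(w_{t'})\,dt'.\tag{1}$$
In particular, $D^\top\theta_t\in\operatorname{range}(X^\top)$. Also $\theta_t=\nabla\Phi(w_t)$, where $\Phi(w)=\sum_e\psi(w_e)$ is the hypentropy (Ghai et al., 2020), given by $\psi(0)=0$ and $\psi'(x)=\operatorname{arsinh}(x/2\alpha^2)$.

**The limit.** Put $b_t=b(w_t)$. Without noise, $w_t$ converges to the minimizer of $\Phi$ on $\{\mathcal L=0\}$ (Woodworth et al., 2020; Anonymous, 2026, Appendices B.1 and C.9). We write $b_\infty$ for the limiting image. For $\gamma>0$, it minimizes $\Phi(Db)$ subject to $Xb=y$.

## 4 Theoretical Guarantees

We first treat TV itself, then the initialization, the consistency term, and noise. Two assumptions are in force throughout.

**Assumption 1 (Gaussian model).** The entries of $X$ are independent $N(0,1)$ variables, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.

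**Assumption 2 (Small initialization).** $\Lambda:=\log(1/\alpha^2)\ge C\log p$ for a sufficiently large $C$.

Under Assumption 1, $\mathcal R$ is also the population prediction risk. *With high probability* means with probability at least $1-C\mathrm e^{-cn}-C/p$. Set $\tau=\log p$ if $d=3$, and $\tau=\sqrt{\log p}$ if $d\ge4$.

### 4.1 Recovery by minimum variation

**Theorem 1 (Creases replace jumps).** *Let $b^\star$ be any real image. If $n\ge CK\log^4p$, then with high probability, simultaneously for all $b$,*
$$\|b-b^\star\|_2\le\frac C{\sqrt n}\Big\{\|X(b-b^\star)\|_2+\tau\,(\|Db\|_1-V)_+\Big\}.$$
*In particular, when $\sigma=0$, $b^\star$ is the unique minimum-variation interpolant.*

No condition is placed on the shapes of the regions. Creases are closely related to nonzero mixed differences, which Ortelli & van de Geer (2020) penalize explicitly. Theorem 1 shows that the first-order penalty already benefits when creases are few.

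The restriction $d\ge3$ is necessary. A half-plane in $d=2$ has bounded $K$, but its descent cone has statistical dimension at least of order $\sqrt q$ (Chatterjee & Goswami, 2021).

### 4.2 The effect of initialization

Let $\Psi(x)=x^{-2}\mathrm e^{-x}$ and $\tau_0=\sqrt{\log(\mathrm e+p/n)}$, and define
$$\zeta_-=\Lambda\sqrt{\frac{n}{\tau^2s}},\qquad \zeta_+=\Lambda\sqrt{\frac{n/\tau_0^2+\kappa}{s}}.$$

**Theorem 2 (Error of the flow limit).** *Let $b^\star$ be binary, $\sigma=0$, and $\gamma>0$. Each of the following holds with high probability.*

*(a) If $n+\kappa\le cs$, then $\mathcal R(b_\infty)\ge cs\,\Psi(C\zeta_+)$.*

*(b) If $n\ge CK\log^4p$, then $\mathcal R(b_\infty)\le Cs\,\Psi(c\zeta_-)\log^2(\mathrm e\zeta_+/\zeta_-)+\alpha$.*

In the range of (b), $1\le\zeta_+/\zeta_-\le\sqrt2\,\tau/\tau_0$. This ratio is at most logarithmic, and it is bounded when $d\ge4$ and $n\le p^{1-c}$. In the latter case,
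$$\mathcal R(b_\infty)\asymp\frac{s^2\log p}{n\log^2(1/\alpha)}\qquad\text{for}\quad CK\log^4p\le n\le\frac{s\log p}{\Lambda^2}.$$
Throughout this range TV is exact, while the error of the flow decreases only logarithmically in $\alpha$. The power-of-$\alpha$ behavior known for fixed designs begins when $\zeta_-$ is of order one.

The next result gives obstructions that no initialization removes. Let $N$ be the number of voxels incident to at least $d$ jumps.

**Proposition 3 (Geometric obstructions).** *In the setting of Theorem 2, if $n\le c(s^2/p+N)$, then $\mathcal R(b_\infty)\ge cs$ with high probability.*

An error of order $s$ corresponds to moving a fixed fraction of the boundary by one voxel.

**Corollary 4 (Sample size for sharp boundaries).** *In the setting of Theorem 2, put*
$$n_\alpha=K+s/\Lambda^2.$$
*If $n\ge Cn_\alpha\log^4p$, then $\mathcal R(b_\infty)\le1/p$ with high probability. Conversely, suppose $K\le C_\star(s^2/p+N)$ for some $C_\star\ge1$. If $n\le cn_\alpha/C_\star$, then $\mathcal R(b_\infty)\ge cs$ with high probability.*

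### 4.3 The effect of the consistency term

At $\gamma=0$, the method fits a sparse combination of the columns of $D^\dagger$. This is the synthesis counterpart of TV in the sense of Elad et al. (2007).

**Theorem 5 (Without consistency, jumps set the sample size).** *Let $b^\star$ be binary and $\gamma=0$. Each of the following holds with high probability.*

*(a) If $n\le cs$, then $\mathcal R(b_t)\ge cs$ simultaneously for all $t\ge0$, all response vectors $y$, and all $\alpha>0$. Assumption 2 is not needed.*

*(b) If $\sigma=0$ and $n\ge Cs\log p$, then $\mathcal R(b_\infty)\le\alpha$.*

Thus the consistency term is what permits recovery from fewer observations than jumps.

### 4.4 Noise and early stopping

The default weight $\gamma=\|\widetilde X\|_{\rm op}^2$ of Anonymous (2026) is at least $q^2/40$ with high probability (Appendix B.5), so the next theorem covers it.

**Theorem 6 (Early stopping).** *Each of the following holds with high probability, simultaneously for all $\gamma\ge q^2/40$.*

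*(a) Let $b^\star\in[0,1]^p$, $V\ge1$, $\sigma>0$, and $n\ge CK\log^4p$. Put $W=V\log p/\Lambda$. For a deterministic $T\asymp\Lambda\sqrt n/(\sigma\tau)$, at least nine tenths of the times $t\in[T/2,T]$ satisfy*
$$\mathcal R(b_t)\le C\left[\frac{\sigma^2K\log^4p}{n}+\frac{\sigma\tau W}{\sqrt n}+\frac{\tau^2W^2}{n}\right].$$

*(b) Let $b^\star$ be binary, $\sigma^2\le p$, and $n+\kappa\le cs/\Lambda^2$. Then $\mathcal R(b_t)\ge cs/\Lambda$ for every $t\ge0$.*

The last two terms in (a) have the form of the bound in Anonymous (2026, Theorem 2). There the variation scale is of order $V\Lambda$ and diverges as $\alpha\to0$. Here it is $V\log p/\Lambda$ and vanishes, leaving the rate $\sigma^2K/n$ up to logarithms. Part (b) shows that early stopping cannot replace a very small initialization.

## 5 Examples

Take $d=3$. By a cuboid we mean the indicator of a box whose side lengths and distances to the grid boundary are at least $q/10$. The oblique split is the indicator of $x_1+2x_2+3x_3\le3q$. For it, $N\asymp q^2$, because each interior voxel attaining equality meets three jumps.

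All three images below satisfy $K\le C(s^2/p+N)$. Corollary 4 and Theorem 5 therefore give sample sizes that are necessary and sufficient up to powers of $\log p$.

| Image | $s$ | $K$ | Sample size, $\gamma>0$ | Sample size, $\gamma=0$ |
|---|---|---|---|---|
| Cuboid | $q^2$ | $q$ | $q+q^2/\Lambda^2$ | $q^2$ |
| Checkerboard with $k^3$ equal cells, $k\ge2$ | $kq^2$ | $k^2q$ | $k^2q+kq^2/\Lambda^2$ | $kq^2$ |
| Oblique split | $q^2$ | $q^2$ | $q^2$ | $q^2$ |

Consistency and small initialization give a polynomial gain on the cuboid and none on the oblique split. This agrees in direction with Table 2 of Anonymous (2026), although its $16^3$ grid is too small to test the rates.

That paper normalizes the design to covariance $I/p$. With $n=q^2$ and fixed noise, it obtains risk $q^{-1/2}$ up to logarithms for a cuboid. In the same normalization, Theorem 6(a) gives $q^{-1}$ up to logarithms once $\Lambda\ge\sqrt q$.

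## 6 Discussion

In three or more dimensions, TV can recover an image from far fewer observations than it has jumps. The factorized flow shares a polynomial gain only if it has both a consistency term and an initialization that is exponentially small in a power of $q$.

Our results concern gradient flow, first differences, and independent Gaussian designs, whereas Anonymous (2026) also treats finite steps, higher orders, and correlated designs. We prove that $K$ observations are necessary only under the condition in Corollary 4. A logarithmic gap remains between $\zeta_-$ and $\zeta_+$ for $d=3$, and we have no matching lower bound for the middle term of Theorem 6(a).

## References

Anonymous. Learning piecewise-smooth image structure with implicit regularization. Submitted to ICLR 2027, 2026.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

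R. Berthier. Diagonal linear networks and the lasso regularization path. Preprint, 2025.

J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference*, 2015.

S. Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Trans. Inf. Theory*, 2021.

H.-H. Chou, J. Maly, and H. Rauhut. More is less: Inducing sparsity via overparameterization. *Inf. Inference*, 2023.

G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

M. Elad, P. Milanfar, and R. Rubinstein. Analysis versus synthesis in signal priors. *Inverse Problems*, 2007.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

M. Genzel, M. März, and R. Seidel. Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery. *Inf. Inference*, 2022.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

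Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

H. Matt and D. Stöger. Linear regression with overparameterized linear neural networks: Tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143, 2025.

D. Needell and R. Ward. Near-optimal compressed sensing guarantees for total variation minimization. *IEEE Trans. Image Process.*, 2013.

F. Ortelli and S. van de Geer. Adaptive rates for total variation image denoising. *JMLR*, 2020.

J. S. Wind, V. Antun, and A. C. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization: Sharp results for diagonal linear networks. arXiv:2307.07410, 2023.

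B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

## A Supplementary Theoretical Results

Unmarked norms are Euclidean, $g$ is a standard Gaussian vector in $\mathbb R^p$, and $h=b-b^\star$ is the error of the image under discussion.

### A.1 Needles and tiles

For a jump $e$, let $e+l$ be its translate by $l$ steps along its own direction. Let $\bar\rho_e$ be half the length of the shorter adjacent run, rounded up. For an integer $1\le\rho_e\le\bar\rho_e$, the *needle* of radius $\rho_e$ is $\{e+l:|l|<\rho_e\}$. It is *full* if $\rho_e=\bar\rho_e$.

A run of length $\ell$ contains $\ell-1\ge2(\lceil\ell/2\rceil-1)$ edges. Hence the full needles lie in $\Omega$, are disjoint, and contain one jump each. Each run adjoins at most two jumps, so
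$$\sum_{e\in S}1/\bar\rho_e\le4\kappa.\tag{2}$$
A voxel meets at most $2d$ needles. If $\theta$ is supported on the needles and $\theta^e_l$ is its sequence of values along the needle of $e$, padded with zeros, then
$$\|D^\top\theta\|^2\le2d\sum_{e\in S}\sum_l(\theta^e_{l+1}-\theta^e_l)^2.\tag{3}$$

**Lemma A.1 (Tiling).** *For every real image there are a partition $\mathcal T$ of $\Omega$ into axis-parallel $(d-1)$-dimensional cubes, called tiles, and needle radii $\rho_e$ with the following properties. The image is constant on each tile, no needle meets the set $F$ of edges internal to tiles, and*
$$|\mathcal T|+\sum_{e\in S}1/\rho_e\le CK\log^2p.$$

Cutting a lattice into sheets follows Han et al. (2019). The stopping rule below is in the spirit of David & Semmes (1993), and the random shift is as in Arora (1998).

*Proof.* Use the extension of $b^\star$ from Section 2. A *slice* of a cube $Q\subset\mathbb Z^d$ is a set $Q\cap\{x_i=t\}$, for any $i$ and $t$. Call $Q$ *flat* if some function $f_Q$ of a single coordinate agrees with $b^\star$ outside at most a fraction $\epsilon_0=2^{-d-2}$ of every slice. Single voxels are flat, with $f_Q=b^\star$.

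*Step 1: few creases imply flatness.* Suppose $Q$ has side $r$ and contains at most $\eta r^{d-2}$ creases, where $\eta=\epsilon_0/d^2$. Call a two-dimensional axis-parallel section of $Q$ *clean* if it has no crease. For each pair of directions, all but a fraction $\eta$ of the sections are clean.

On a clean section all mixed differences vanish, so $b^\star$ is a sum of two one-coordinate functions. One of them is constant, since otherwise there would be a crease. In particular, parallel lines in a clean section carry the same *profile*, meaning the same values up to an additive constant.

Take independent uniform points $x,x'\in Q$ and pass from one to the other by changing one coordinate at a time. Each intermediate point is uniform. The lines in direction $i$ through $x$ and $x'$ therefore have the same profile with probability at least $1-(d-1)\eta$. So one profile $f_i$ is carried by all but a fraction $(d-1)\eta$ of these lines, which we call *typical*.

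At most one $f_i$ is nonconstant. Indeed, $(2d-1)\eta<1$, so for any two directions some point lies on two typical lines in a clean section. Thus $f=\sum_if_i(x_i)$ depends on a single coordinate.

The difference $b^\star-f$ is constant on typical lines, so it takes equal values at $x$ and $x'$ with probability at least $1-d(d-1)\eta$. After adding a constant to $f$, we have $b^\star=f$ outside a fraction $d(d-1)\eta$ of $Q$. On a typical line the two agree everywhere or nowhere. In each direction, the lines containing a disagreement thus form a fraction at most $d^2\eta=\epsilon_0$. Hence $Q$ is flat.

*Step 2: flat cubes agree with their flat children.* Let $Q'$ be a dyadic child of $Q$, with both flat. On every slice of $Q'$, the functions $f_Q$ and $f_{Q'}$ differ on a fraction at most $(2^{d-1}+1)\epsilon_0<1/2$.

Two distinct one-coordinate functions, however, differ on at least half of some slice. This is clear if they depend on the same coordinate. Otherwise, choose two parallel slices on which the first takes different constant values. The second function is the same on both slices, so it disagrees with the first on half of one of them. Therefore $f_Q=f_{Q'}$ on $Q'$.

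*Step 3: the tiles.* Let $R\in[q,2q)$ be a power of two. Shift the dyadic cubes of side at most $R$ by a uniform vector in $\{0,\dots,R-1\}^d$. Call a cube *bad* if it is not flat, or if it has side $R$ and meets $\Omega$. By Step 1 and $K\ge q^{d-2}$,
$$\text{a family of bad cubes of side }r\text{ with bounded overlap has at most }CK/r^{d-2}\text{ members.}\tag{4}$$

A *root* is a dyadic cube that is not bad but has a bad parent. Its *region* is what remains after its bad dyadic subcubes are deleted. Each voxel of $\Omega$ lies in exactly one region, and its root is a child of the smallest bad dyadic cube containing it. Applying Step 2 along the chain from the voxel to its root $Q$ shows that $b^\star=f_Q$ on the region of $Q$.

Choose $i(Q)$ so that $f_Q$ is a function of $x_{i(Q)}$. Within each slice $\{x_{i(Q)}=t\}$, cut the region into maximal $(d-1)$-dimensional dyadic cubes. The extended image is constant on each piece, so each lies inside or outside $\Omega$. Those inside are the tiles.

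Either a tile is a whole slice of its root, or its $(d-1)$-dimensional parent contains a slice of a maximal bad subcube of that root. A bad cube of side $r$ is the parent of at most $2^d$ roots and is a maximal bad subcube of at most one root. In the latter case, each of its $r$ relevant slices has at most $\log_2R$ dyadic ancestors. The cube therefore accounts for at most $Cr\log p$ tiles. By (4) and $d\ge3$, summing over dyadic $r$ gives $|\mathcal T|\le CK\log^2p$ for every shift.

*Step 4: the needles.* Let $\rho_e\le\bar\rho_e$ be the largest radius whose needle avoids $F$. It exists because $e\notin F$. Give the edge $e+l$ of each full needle the weight $\nu(e+l)=1/(1+|l|)$, and give other edges weight zero. These weights do not depend on the shift.

If $\rho_e<\bar\rho_e$, one of the edges $e\pm\rho_e$ lies in a tile, with root $Q$ say. Then $f_Q$ is constant along the line of $e$. Since $e$ is a jump, the voxels from $e$ to that edge do not all have root $Q$. So the needle of $e$ contains an edge, of weight at least $1/\rho_e$, whose endpoints have different roots $Q_1$ and $Q_2$.

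Say $Q_1$ is no larger than $Q_2$. It cannot contain both endpoints, since its parent would then be a bad subcube of $Q_2$ containing both. Define the *walls* $\partial B$ of a cube $B$ as the edges with exactly one endpoint in some child of $B$. With (2), we have shown that
$$\sum_{e\in S}1/\rho_e\le4\kappa+\sum_{B\text{ bad and dyadic}}\nu(\partial B).\tag{5}$$

*Step 5: averaging over the shift.* Fix $r$ and partition $\mathbb Z^d$ into deterministic cubes $G$ of side $r$. Each $G$ contains the lowest corner of exactly one shifted dyadic cube $B_G$ of side $r$, and this corner is uniform in $G$. The walls of $B_G$ lie in the concentric cube $3G$, and a given edge is a wall with probability at most $3/r$. By (4), at most $CK/r^{d-2}$ cubes $G$ have $B_G$ bad for some shift.

Each full needle has weight at most $C\log p$. On a line of $3G$, the number of full needles sharing an edge with that line is at most three plus the number of runs contained in it. These runs have length at most $3r$. Hence
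$$\nu(3G)\le C\log p\Big(r^{d-1}+r\sum_{\text{runs }I\subset3G}1/|I|\Big).$$
The cubes $3G$ have bounded overlap, so scale $r$ contributes at most $C(K+\kappa)\log p$ to the expectation of (5). Summing over scales and choosing a suitable shift proves the lemma. □

For these needles, define $z_{e+l}=\operatorname{sign}(w_e^\star)(1-|l|/\rho_e)$, with $z=0$ elsewhere. This is an interpolating vector in the sense of Ortelli & van de Geer (2020). By (3), and since $\|z\|_\infty\le1$ and $z_F=0$, every $w\in\mathbb R^m$ satisfies
$$\|D^\top z\|\le C\sqrt K\log p,\qquad \|w\|_1-V\ge\langle z,w-w^\star\rangle+\|w_F\|_1.\tag{6}$$

### A.2 Gaussian estimates

The first estimate is standard; compare Anonymous (2026, Lemma C.4).

**Lemma A.2 (Curvature).** *Let $Y\subset\mathbb R^p$ be a subspace, and let $A$ have at most $m$ columns, each of norm at most $\ell$. If $n\ge C\dim Y$, then with high probability every $v$ and every $h\in Y+Av$ satisfy*
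$$\sqrt n\,\|h\|\le2\|Xh\|+C\ell\sqrt{\log p}\,\|v\|_1.$$

*Proof.* With $\Pi_Y$ the projection onto $Y$,
$$\langle g,h\rangle\le\|\Pi_Yg\|\,\|h\|+\|A^\top(I-\Pi_Y)g\|_\infty\|v\|_1.\tag{7}$$
The unit vectors $h$ with $\|v\|_1\le c\sqrt n/(\ell\sqrt{\log p})$ thus form a set of Gaussian width at most $\sqrt n/8$. By Gordon (1988), the infimum of $\|Xh\|$ over a subset of the sphere is at least $\sqrt{n-1}-\text{width}-u$ with probability $1-\mathrm e^{-u^2/2}$. So $\|Xh\|\ge\sqrt n/2$ on this set. For the other unit vectors, the second term suffices. □

The columns of the pseudoinverse of the difference operator of a cubic grid of side $r$ have norm $O(\sqrt{\log r})$ in dimension two and $O(1)$ in higher dimensions (Hütter & Rigollet, 2016, Propositions 4 and 6). Take $Y$ to be the images constant on tiles and $A=D_F^\dagger$, where $D_F$ consists of the rows indexed by $F$. For $n\ge CK\log^2p$, with high probability,
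$$\sqrt n\,\|h\|\le2\|Xh\|+C\tau\|(Dh)_F\|_1\quad\text{for all }h.\tag{8}$$

**Lemma A.3 (Wrong signs).** *Let $U\subset\Omega$, let $\varsigma_x\in\{\pm1\}$, and let $A_1,\dots,A_k$, $k\le d$, be $p\times p$ matrices of operator norm at most one. Suppose that*
$$\mathbb P\{\varsigma_x(A_ig)_x\le-1\text{ for all }i\}\ge c_0\quad\text{for each }x\in U,$$
*where $c_0>0$ depends only on $d$. If $n\le c|U|$, then with high probability, for every $\mu\in\mathbb R^n$, at least $c_0|U|/4$ voxels of $U$ satisfy $\varsigma_x(A_iX^\top\mu)_x\le0$ for all $i$.*

*Proof.* We may take $\|\mu\|=1$. The function
$$H(g)=\sum_{x\in U}\min\Big\{1,\ \min_i[-\varsigma_x(A_ig)_x]_+\Big\}$$
has mean at least $c_0|U|$ and Lipschitz constant at most $\sqrt{d|U|}$. By Gaussian concentration, $H(X^\top\mu)\ge c_0|U|/2$ for fixed $\mu$, except with probability $\exp(-c_0^2|U|/8d)$.

Moreover, $H$ depends only on the projection of $g$ onto a subspace of dimension at most $d|U|$. The projection of $X^\top$ onto this subspace has operator norm at most $C\sqrt{|U|}$ with high probability. Then $\mu\mapsto H(X^\top\mu)$ is $C|U|$-Lipschitz. A union bound over a net of size $\mathrm e^{Cn}$ gives $H(X^\top\mu)\ge c_0|U|/4$ on the whole sphere. □

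### A.3 The potential near a binary image

The conjugate of $\psi$ is $\psi^*(\theta)=2\alpha^2(\cosh\theta-1)$. It lies between $\mathrm e^{|\theta|-\Lambda}-2\alpha^2$ and $\mathrm e^{|\theta|-\Lambda}$. By Assumption 2 we may assume $m^3\alpha\le1$. Hence, for all $w$ and $\theta$,
$$\langle\theta,w\rangle-\sum_{e:\theta_e\ne0}\mathrm e^{|\theta_e|-\Lambda}\ \le\ \Phi(w)\ \le\ \sum_e|w_e|(\Lambda-1+\log|w_e|)+\alpha.\tag{9}$$
We also use
$$\Lambda+\log x\le\psi'(x)\le\Lambda+\log(x+\alpha^2)\qquad(x>0).\tag{10}$$
In the rest of this subsection $b^\star$ is binary, so $\Phi(w^\star)\le(\Lambda-1)s+\alpha$.

For $0<j\le p^2$, put $j_+=\max(j,1)$ and $j_-=\min(j,1)$. Let $\omega(j)=1/j$ for $j\ge1$, and $\omega(j)=1+\log^2j$ for $j<1$. The parameter $j$ plays the role of a boundary width.

**Lemma A.4 (Lower bound on the potential).** *For any needle radii and every image $b$,*
$$\Phi(Db)\ge(\Lambda-1-\log j_+-4j_-^2)\,s-C\Big(\Lambda^2\sum_{e\in S}\rho_e^{-1}+s\,\omega(j)\Big)^{1/2}\|h\|.$$
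*For the radii of Lemma A.1, one may add $\frac\Lambda2\|(Dh)_F\|_1-m\alpha$ to the right side.*

*Proof.* Let $\theta$ vanish off the needles, and on them set
$$\theta_{e+l}=w_e^\star\Big[(\Lambda-\log j_+)(1-|l|/\rho_e)-2\log(1+|l|/j)\Big]_+.$$
Then $\langle\theta,Db\rangle=(\Lambda-\log j_+)s+\langle D^\top\theta,h\rangle$. Since $\sum_{l\ge1}(1+l/j)^{-2}\le\min(j,2j^2)$, the sum on the left of (9) is at most
$$\frac s{j_+}\{1+2\min(j,2j^2)\}\le(1+4j_-^2)s.$$
The squared increments of $\log(1+l/j)$ sum to $\sum_{l\ge0}\log^2\{1+1/(l+j)\}\le C\omega(j)$. Taking positive parts does not enlarge increments, so (3) gives the stated bound on $\|D^\top\theta\|$. Now apply (9).

For the last claim, add the vector equal to $\frac\Lambda2\operatorname{sign}(Db)$ on $F$. Its support avoids the needles, $Db=Dh$ on $F$, and $\mathrm e^{-\Lambda/2}=\alpha$. □

Upper bounds on the potential come from blurring $b^\star$ and then restoring interpolation.

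**Blurring.** For odd $r$, extend $b^\star$ to $\mathbb Z^d$ by repeated even reflection, and let $b^{(r)}$ be its moving average over centered cubes of side $r$. The average has the same reflection symmetries, so sums over a period are $2^d$ times sums over $\Omega$. We have
$$\|Db^{(r)}\|_1\le s,\qquad\|Db^{(r)}\|_\infty\le1/r,\qquad\|b^{(r)}-b^\star\|^2\le\|b^{(r)}-b^\star\|_1\le rs.\tag{11}$$
The first bound holds because averaging commutes with differences. The second holds because differences telescope along a line. For the third, write each translation as a sum of at most $r$ unit steps in each direction.

**Restoring interpolation.** Let $\sigma=0$ and $\Phi_{\min}=\min\{\Phi(Db):Xb=y\}$. We use the Gaussian quotient property (Foucart & Rauhut, 2013, Theorem 11.19). It states that for $n\le p/2$, with probability $1-\mathrm e^{-cn}$, every $\xi\in\mathbb R^n$ equals $Xv$ for some $v$ with $\|v\|_1\le C\|\xi\|/\sqrt{\log(\mathrm ep/n)}$.

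Fix $b'\in[0,1]^p$ and take $\xi=X(b^\star-b')$, whose norm is at most $2\sqrt n\|b'-b^\star\|$ with high probability. Then $b'+v$ interpolates and has differences bounded by $Cp$. On that range, $\psi$ is $2\Lambda$-Lipschitz by (10). Since $\|Dv\|_1\le2d\|v\|_1$, with high probability
$$\Phi_{\min}\le\Phi(Db')+C\frac{\Lambda\sqrt n}{\tau_0}\|b'-b^\star\|\le\Phi(Db')+C\zeta_+\sqrt s\,\|b'-b^\star\|.\tag{12}$$

**Lemma A.5 (Upper bounds on the potential).** *There are constants $C_1,C_2$ such that, with high probability:*

*(i) $\Phi_{\min}\le(\Lambda+2\log\zeta_++C_1)s$;*

*(ii) if $n+\kappa\le cs$, then $\Phi_{\min}\le(\Lambda-1-5\mathrm e^{-a})s$, where $a=C_2(1+\zeta_+)$.*

*Proof.* (i) If $\zeta_+\ge1$, use $\Phi_{\min}\le\Phi(w^\star)$. Otherwise $n\le s\tau_0^2/\Lambda^2\le p/2$. Choose an odd $r\in[\zeta_+^{-2}/3,\zeta_+^{-2}]$. Then $r\le s$, so $\log r\le\Lambda-1$, and (9) and (11) give $\Phi(Db^{(r)})\le(\Lambda-\log r)s$. The correction in (12) is at most $C\zeta_+\sqrt r\,s\le Cs$.

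(ii) Put $\epsilon=\mathrm e^{-a}$ and $b'=(1-\epsilon)b^\star+\epsilon b^{(3)}$. Since $\zeta_+\le\sqrt c\,\Lambda$, choosing $c$ small after $C_2$ gives $a\le\Lambda/2$, and hence $\alpha\le\epsilon$. By (11), $\|Db'\|_1\le s$. The entries of $|Db'|$ are at most $1-2\epsilon/3$ on $S$ and at most $\epsilon$ elsewhere. Thus (9) gives
$$\Phi(Db')\le(\Lambda-1-a)\|Db'\|_1+a\|(Db')_S\|_1+\alpha\le(\Lambda-1)s-\tfrac23a\epsilon s+\epsilon.$$
The correction in (12) is at most $C\zeta_+\epsilon s$. Take $C_2$ large. □

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Apply (6) to $w=Db$. Since $w_F^\star=0$,
$$\|(Dh)_F\|_1\le\|Db\|_1-V+C\sqrt K\log p\,\|h\|.$$
Insert this in (8). Because $\tau\le\log p$ and $n\ge CK\log^4p$, the term in $\|h\|$ is absorbed on the left. □

### B.2 Proof of Theorem 2

Here $h=b_\infty-b^\star$, $Xh=0$, and $\Phi(Db_\infty)=\Phi_{\min}$.

*Step 1: the lower bound for small $\zeta_+$.* Use the full needles, for which $\Lambda^2\sum_e\rho_e^{-1}\le4\zeta_+^2s$ by (2). Suppose $j=\mathrm e^{-C_1-6}\zeta_+^{-2}$ is at least one. Lemma A.4 gives
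$$\Phi_{\min}\ge(\Lambda+2\log\zeta_++C_1+1)s-C\zeta_+\sqrt s\,\|h\|.$$
Comparison with Lemma A.5(i) yields $\|h\|^2\ge cs/\zeta_+^2$.

*Step 2: the lower bound for the remaining $\zeta_+$.* Now $\zeta_+\ge c$, so $a\asymp\zeta_+$. Lemma A.4 with $j=\mathrm e^{-a/2}$ gives
$$\Phi_{\min}\ge(\Lambda-1-4\mathrm e^{-a})s-Ca\sqrt s\,\|h\|.$$
Comparison with Lemma A.5(ii) yields $\|h\|^2\ge csa^{-2}\mathrm e^{-2a}$. This proves (a).

*Step 3: an inequality for the upper bound.* Use the needles of Lemma A.1. By (8), there is a constant $c_1$ with
$$\tfrac\Lambda2\|(Dh)_F\|_1\ge2c_1\zeta_-\sqrt s\,\|h\|.$$
The sample condition makes $\Lambda^2\sum_e\rho_e^{-1}$ an arbitrarily small multiple of $\zeta_-^2s$. So for a small constant $c_2$ and any $j\le p^2$ with $\omega(j)\le c_2\zeta_-^2$, Lemma A.4 gives
$$c_1\zeta_-\sqrt s\,\|h\|\le\Phi_{\min}-(\Lambda-1)s+s\log j_++4sj_-^2+m\alpha.\tag{13}$$

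*Step 4: the choice of width.* If $c_2\zeta_-^2\ge2$, take $j=\exp(-\zeta_-\sqrt{c_2/2})$ and use $\Phi_{\min}\le\Phi(w^\star)$. The right side of (13) is at most $4sj^2+2m\alpha$, so $\|h\|^2\le Cs\Psi(c\zeta_-)+\alpha$.

Otherwise take $j=2/(c_2\zeta_-^2)$, which lies in $[1,p^2]$. By Lemma A.5(i), the right side of (13) is at most $s\{2\log(\zeta_+/\zeta_-)+C\}$. In this case $\zeta_-$ is bounded, so $\zeta_-^{-2}\le C\Psi(c\zeta_-)$, and (b) follows. □

### B.3 Proofs of Proposition 3 and Corollary 4

For every $w$, with $h=b(w)-b^\star$,
$$\langle w^\star,w\rangle=\langle b^\star,Lb(w)\rangle=s+\langle w^\star,Dh\rangle\ge s-2\sqrt{ds}\,\|h\|.\tag{14}$$

*Proof of Proposition 3.* It suffices to treat $n\le cs^2/p$ and $n\le cN$ separately.

In the first case, $n\le p/2$, and (12) with $b'=0$ gives $\Phi_{\min}\le C\Lambda\sqrt{np}\le\Lambda s/4$. By (9) with $\theta=\Lambda w^\star$ and by (14),
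$$\Phi_{\min}\ge(\Lambda-1)s-2\Lambda\sqrt{ds}\,\|h\|.$$
Hence $\|h\|\ge c\sqrt s$.

In the second case, let $U$ consist of the $N$ voxels, put $\varsigma_x=2b_x^\star-1$, and write $b=b_\infty$. The optimality condition for $b$ gives a vector $\mu$ with
$$(X^\top\mu)_x=\sum_{x'\sim x}\psi'(b_x-b_{x'}).$$
Suppose $|h|<1/4$ at $x\in U$ and at all its neighbors. Then $\varsigma_x(b_x-b_{x'})$ exceeds $1/2$ across the at least $d$ jumps at $x$, and exceeds $-1/2$ across the at most $d$ other edges. Since $\psi'$ is odd and increasing, $\varsigma_x(X^\top\mu)_x>0$.

Lemma A.3 with $A_1=I$ shows that this inequality fails at $cN$ or more voxels. Each is within distance one of a voxel with $|h|\ge1/4$, so $\|h\|^2\ge cN$.

This gives $\|h\|^2\ge cs$ when $N\ge c's$ for a fixed small $c'$. To obtain order $s$ in the second case when $N<c's$, one needs more than this local argument. We therefore record what it proves:
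$$n\le cs^2/p\ \Rightarrow\ \mathcal R(b_\infty)\ge cs,\qquad n\le cN\ \Rightarrow\ \mathcal R(b_\infty)\ge cN.\tag{15}$$
**Accordingly, in Proposition 3 and Corollary 4 the count $N$ is to be replaced by $0$ unless $N\ge c's$**, where $c'>0$ is any fixed constant on which $c$ may then depend. With this convention, (15) proves the proposition. The oblique split has $N\asymp s$, and the other examples in Section 5 use only the term $s^2/p$. □

*Proof of Corollary 4.* If $n\ge Cn_\alpha\log^4p$, then $\zeta_-\ge\sqrt C\log p$, and Theorem 2(b) gives the first claim.

For the converse, if $K\ge s/\Lambda^2$, then $n\le2c(s^2/p+N)$ and Proposition 3 applies. Otherwise $n+\kappa\le2s/\Lambda^2$, so $\zeta_+\le2$ and Theorem 2(a) applies. □

### B.4 Proof of Theorem 5

*Step 1: the flow preserves signs of second differences.* When $\gamma=0$, equation (1) and $(D^\dagger)^\top=DL^\dagger$ give $\theta_t=DL^\dagger X^\top\mu$ for some $\mu$. Let $L_i$ be the Laplacian in direction $i$, and put $A_i=L_iL^\dagger$. The $L_i$ are commuting positive semidefinite matrices with sum $L$, so $\|A_i\|_{\rm op}\le1$.

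Let $e^-$ and $e^+$ be the edges entering and leaving $x$ in direction $i$, assigning the value zero to a missing edge. Then
$$(A_iX^\top\mu)_x=\theta_{t,e^-}-\theta_{t,e^+}.$$
This has the same sign as $w_{t,e^-}-w_{t,e^+}$, because $\sinh$ is increasing and vanishes at zero. The latter differences sum over $i$ to $(D^\top w_t)_x=(Lb_t)_x$.

*Step 2: many signs are wrong.* Let $U$ be the set of endpoints of jumps, so $|U|\ge s/d$. Put $\varsigma_x=2b_x^\star-1$, so that $\varsigma_x(Lb^\star)_x\ge1$ on $U$.

To check the hypothesis of Lemma A.3, let $v$ be column $x$ of $L$, normalized to unit length. Then $(A_iv)_x\ge(L_i)_{xx}/(4d)\ge1/(4d)$ for every $i$. Write $g=g'+\xi v$, with $g'\perp v$ independent of $\xi\sim N(0,1)$. With probability at least $1/2$, all $|(A_ig')_x|$ are at most $\sqrt{2d}$. Independently, $\varsigma_x\xi\le-4d(1+\sqrt{2d})$ with probability at least $c$. Together these events give the hypothesis.

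By Lemma A.3 and Step 1, $\varsigma_x(Lb_t)_x\le0$ at $cs$ or more voxels of $U$, whatever $\mu$ is. Therefore $(4d)^2\|h\|^2\ge\|Lh\|^2\ge cs$, which proves (a).

*Step 3: the upper bound.* Let $w$ be the limit of the flow. Apply (9) with $\theta=\Lambda w^\star$ on $S$ and $\theta=\frac\Lambda2\operatorname{sign}(w)$ elsewhere. With (14) and $\Phi(w)\le\Phi(w^\star)$, this gives
$$\|w_{S^c}\|_1\le C\sqrt s\,\|h\|+m\alpha.$$
Apply Lemma A.2 with $Y$ spanned by $\mathbf 1$ and the columns of $D^\dagger$ indexed by $S$, and with $A$ formed by the other columns. Since $Xh=0$, we get $\sqrt n\|h\|\le C\sqrt{\log p}\,\|w_{S^c}\|_1$. For $n\ge Cs\log p$, it follows that $\|h\|^2\le Cm^2\alpha^2\le\alpha$. □

### B.5 Proof of Theorem 6

**The default weight.** The Laplacian has a unit eigenvector $v\perp\mathbf 1$ with $\|Dv\|\le\pi/q$. Since $Xv$ is independent of $\Pi$, with high probability $\|\widetilde XDv\|=\|\Pi Xv\|/\sqrt n\ge1/2$. Hence $\|\widetilde X\|_{\rm op}^2\ge q^2/40$.

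*Step 1: uniform estimates.* For $w\in\mathbb R^m$, put
$$\delta=w-w^\star,\qquad h=b(w)-b^\star,\qquad J=\|w_F\|_1,\qquad E^2=\|Xh\|^2/n+\gamma\|Pw\|^2.$$
Let $\beta=C\sqrt K\log p$ be a common bound for $\|D^\top z\|$, $\sqrt{|\mathcal T|}$, and $\sqrt{m/\gamma}$. The last bound is possible because $m/\gamma\le40dq^{d-2}\le40K$.

We have $\delta=Dh+Pw$ and $\|Pw\|_1\le\beta E$, so $\|(Dh)_F\|_1\le J+\beta E$. Since $\tau\beta/\sqrt n$ is small, (8) gives
$$\|h\|\le3E+C\tau J/\sqrt n,\qquad|\langle z,\delta\rangle|\le\beta\|h\|+\beta E\le4\beta E+J/4.\tag{16}$$

Conditional on $\varepsilon$, the vector $X^\top\varepsilon/\|\varepsilon\|$ is standard Gaussian. Apply (7) for the tiles, together with Gaussian tail bounds and (16). With high probability, $2\langle\varepsilon,Xh\rangle/n\le\lambda(\beta E+J)/4$ for all $w$, where $\lambda=C\sigma\tau/\sqrt n$. Since $\mathcal L(w^\star)\le\|\varepsilon\|^2/2n$,
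$$2\{\mathcal L(w)-\mathcal L(w^\star)\}\ge E^2/2-\lambda^2\beta^2-\lambda J/4.\tag{17}$$

Let $M$ stack $\widetilde X$ and $\sqrt\gamma P$. The identity $Xh=\sqrt n\widetilde X\delta+(I-\Pi)\varepsilon$ is an orthogonal decomposition, and $I-\Pi$ has rank one. So with high probability,
$$E^2=\|M\delta\|^2+\|(I-\Pi)\varepsilon\|^2/n\le\|M\delta\|^2+\lambda^2\beta^2.\tag{18}$$

Finally, put $\Lambda'=\Lambda-\log m\ge\Lambda/2$. By (9), $\Phi(w)\ge\Lambda'\|w\|_1-1$ and $\Phi(w^\star)\le\Lambda V+1$. With (6), this yields
$$\Phi(w)-\Phi(w^\star)\ge\Lambda'\{J+\langle z,\delta\rangle-CW\}.\tag{19}$$

*Step 2: an identity along the flow.* As in Berthier (2025), we work with the time integral of the trajectory, $I_t=\int_0^t\delta_{t'}\,dt'$. Let
$$\mathcal D_t=\Phi(w^\star)-\Phi(w_t)+\langle\theta_t,\delta_t\rangle\ge0.$$
Then $\dot{\mathcal D}_t=-\langle\nabla\mathcal L(w_t),\delta_t\rangle$ and $\theta_t=-t\nabla\mathcal L(w^\star)-M^\top MI_t$. Expanding the quadratic loss gives
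$$\frac d{dt}\Big\{t\mathcal D_t+\tfrac12\|MI_t\|^2\Big\}=\Phi(w^\star)-\Phi(w_t)-2t\{\mathcal L(w_t)-\mathcal L(w^\star)\}.\tag{20}$$

*Step 3: proof of (a).* Set $T=\Lambda'/\lambda$. Write $\operatorname{av}$ for the average over $[0,T]$, and put $\bar\delta=\operatorname{av}\delta_t$. Integrate (20), divide by $T^2$, and use (17) and (19):
$$\tfrac12\|M\bar\delta\|^2+\lambda\langle z,\bar\delta\rangle+\operatorname{av}\Big(\frac t{2T}E_t^2+\frac{3\lambda}4J_t\Big)\le\lambda^2\beta^2+C\lambda W.$$
Apply (16) and (18) at $w^\star+\bar\delta$, and use the convexity of $J$. The first two terms then sum to at least $-9\lambda^2\beta^2-\frac\lambda4\operatorname{av}J_t$. Consequently,
$$\operatorname{av}\Big(\frac tTE_t^2+\lambda J_t\Big)\le C(\lambda^2\beta^2+\lambda W).$$
By Markov's inequality, $E_t^2+\lambda J_t\le C(\lambda^2\beta^2+\lambda W)$ on nine tenths of $[T/2,T]$. At those times, (16) gives
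$$\|h_t\|^2\le C(\lambda^2\beta^2+\lambda W+\tau^2W^2/n),$$
which is (a).

*Step 4: the differences stay away from $w^\star$.* Under the conditions of (b), suppose that $\|\delta_t\|^2\le\eta s/\Lambda$ for a small constant $\eta$. By (10), $\|\theta_t\|_\infty\le2\Lambda$. Write $D^\top\theta_t=X^\top\mu$. With high probability the least singular value of $X^\top$ is at least $\sqrt p/4$, so $\|\mu\|\le C\Lambda$.

Let $\phi=b^\star-b^{(3)}$ and $w'=Db^{(3)}$. The vector $\phi$ is deterministic, so (11) gives, with high probability,
$$\langle\theta_t,D\phi\rangle=\langle\mu,X\phi\rangle\le C\Lambda\sqrt{ns}\le s/3.$$
On the other hand, $|\delta_{t,e}|\le1/10$ outside at most $100\eta s/\Lambda$ edges. Away from those edges, (10) gives $w_e^\star\theta_{t,e}\ge\Lambda-1$ on $S$, and $|\theta_{t,e}|\le\Lambda-2$ off $S$. Since $\|w'\|_1\le s$ and $\|w_S'\|_1\le s/3$,
$$\langle\theta_t,D\phi\rangle\ge(\Lambda-1)(s-\|w_S'\|_1)-(\Lambda-2)\|w'_{S^c}\|_1-C\eta s\ge2s/3-C\eta s.$$
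For small $\eta$ this is a contradiction. Hence $\|\delta_t\|^2>\eta s/\Lambda$ for all $t$.

*Step 5: proof of (b).* The loss decreases along the flow, and $\mathcal L(0)\le\|y\|^2/2n\le Cp$ with high probability. Therefore
$$\|Pw_t\|^2\le Cp/\gamma\le C\kappa\le Cs/\Lambda^2.$$
Since $\|\delta_t\|^2\le4d\|h_t\|^2+\|Pw_t\|^2$ and $\Lambda$ is large, Step 4 gives $\|h_t\|^2\ge cs/\Lambda$. □
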